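# Counting neurons in a raw spike train without isolated spikes or a silent region

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electrode records the superposed spikes of an unknown number $\nu$ of neurons, together with noise. This article shows that the law of the raw recording determines $\nu$, the spike shapes, the joint law of the spike trains and the law of the noise. The neurons may be arbitrarily dependent, every spike may overlap others, and the shapes may vary from spike to spike within an unknown finite-dimensional space. The noise may be correlated and non-Gaussian, and may contain Poisson copies of the same spikes. No spike detection and no pure-noise sample are used. For stationary mixing recordings with one shape per neuron, a moment-matching estimator of $\nu$, the shapes and the joint firing law is shown to be strongly consistent. For spline shapes in Gaussian noise of unknown covariance, and firing laws of full support, it recovers the shapes at the parametric rate. Examples show that none of the four structural assumptions can be dropped.

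## 1. Introduction

An extracellular electrode picks up the spikes of several neurons at once. Before the activity of these neurons can be studied, one has to decide how many there are and what each contributes [cf. Lewicki (1998), Brown, Kass and Mitra (2004)]. The main obstacle is that spikes fired at nearly the same time add up to a waveform that belongs to no single neuron. Mishandling such overlaps creates spurious correlations between neurons [Bar-Gad et al. (2001)].

Li and Loh (2011) gave a strongly consistent estimator of the number of neurons $\nu$ that tolerates overlaps. They treat the isolated spikes as the atoms of a mixing distribution and the overlapping spikes as a continuous contamination. Their method requires that the spikes have already been detected, that each neuron sometimes fires in isolation, and that the noise can be sampled in a silent region of the recording. Its consistency also requires a matrix dimension above a bound that depends on the unknown model. Detection and silence are both unavailable when the noise is strong or the firing is dense. This article asks whether $\nu$ can be recovered from the raw recording with none of these requirements.

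We model the recording as
$$
V(t)=S(t)+\eta(t),\qquad S(t)=\sum_i W_i(t-\tau_i). \tag{1}
$$
Each spike $i$ is fired by one of $\nu\ge0$ neurons. It has an onset time $\tau_i\in\mathbb R$ and a shape $W_i$, which is a continuous function whose support begins at $0$. The process $V$ is observed at times in the set $\mathbb D$ of dyadic rationals, so $\eta$ need not have regular paths. We make four structural assumptions.

**(A1)** The shapes lie in a bounded subset of a finite-dimensional space $H$ of continuous functions supported in $[0,L]$.

**(A2)** Two onsets of the same neuron are at least $\Delta>0$ apart.

**(A3)** For every bounded interval and every $k$, on the event that the interval contains exactly $k$ onsets, their ordered times have an absolutely continuous distribution on $\mathbb R^k$.

**(A4)** The noise $\eta$ is independent of the spikes. For every finite real linear combination $X=\sum_l c_l\eta(t_l)$, the expectation $Ee^{zX}$ is finite and nonzero for all $z\in\mathbb C$.

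The quantities $\nu,H,L$ and $\Delta$ are unknown. Assumption (A1) covers one fixed shape per neuron, as in Li and Loh (2011). It also covers random amplitudes and history-dependent changes of shape, such as those seen in bursts [cf. Fee, Mitra and Kleinfeld (1996)]. Assumption (A2) is the refractory period, which may be much shorter than a spike. Assumption (A3) holds whenever the spike trains have conditional intensities [cf. Daley and Vere-Jones (2003), Chapter 7]. It excludes exact time-locking but allows arbitrarily tight synchrony.

Assumption (A4) holds for every Gaussian process. It remains true after adding Poisson shot noise with uniformly bounded random shapes of bounded duration, which is a natural model for the activity of distant neurons. The four assumptions allow a recording in which no spike is ever isolated and no instant is ever silent. An example is a renewal spike train whose intervals have a density on $[\Delta,2\Delta]$, with spikes of duration $5\Delta$.

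In neuroscience, models of the form (1) underlie the sorting algorithms of Lewicki (1994), Pillow et al. (2013) and Ekanadham, Tranchina and Simoncelli (2014). These resolve overlaps by fitting superpositions of templates. We know of no proof that their target is identifiable when the firing law and the noise law are unknown.

In statistics and signal processing, the closest work concerns multi-target detection. Bendory et al. (2019) recover several signals from autocorrelations in white Gaussian noise, when the occurrences are well separated or Poisson. Lan et al. (2020) allow arbitrary spacings but no overlaps. Little et al. (2026) treat a single signal with off-grid positions and correlated Gaussian noise. Deconvolution without a noise sample is studied by Gassiat and Rousseau (2016) and Gassiat, Le Corff and Lehéricy (2022), who assume that the noise has independent blocks. Like them, we use Hadamard's factorization theorem, a classical tool for decomposing probability laws [Linnik and Ostrovskii (1977)]. It removes the noise but does not separate overlapping spikes. The main new step is a dimension count that does.

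Section 2 gives the uniqueness theorems. Section 3 constructs a strongly consistent estimator, and Section 4 shows that it attains the parametric rate for spline shapes. Section 5 contains counterexamples and Section 6 some concluding remarks. We write $\|\cdot\|_\infty$ for the uniform norm and $\partial$ for the distributional derivative. The proofs are in the Appendix.

## 2. Some uniqueness theorems for overlapping spikes

We identify a spike with the function $W_i(\cdot-\tau_i)$. The first theorem says that overlaps alone never make a recording ambiguous.

**Theorem 1.** *Let two random collections of spikes be defined on one probability space, each satisfying* (A1)–(A3), *possibly with different $\nu,H,L$ and $\Delta$. Let $S$ and $\tilde S$ be their sums. If $S-\tilde S$ is almost surely equal to a nonrandom function, then the two collections are almost surely equal.*

Applied to two copies that are conditionally independent given $S$, Theorem 1 shows that the spikes are a measurable function of $S$.

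The difficulty is that the recording has no first spike from which to start decoding. The proof shows that, inside any window, the spikes on which the two collections disagree are locally smooth functions of the disagreements at the two ends of the window. By (A3), the number of disagreements inside is then at most a constant times the number at the ends, however long the window is. This forces both numbers to be zero.

**Theorem 2.** *Under* (A1)–(A4), *the law of $(V(t))_{t\in\mathbb D}$ determines the law of the collection of spikes and the law of $(\eta(t))_{t\in\mathbb D}$.*

To pass from spikes to neurons, distinct neurons must have distinct shapes. Let $\mathcal W_j$ be the smallest closed subset of $H$ that almost surely contains all shapes fired by neuron $j$.

**(A5)** The sets $\mathcal W_1,\dots,\mathcal W_\nu$ are nonempty, connected and pairwise disjoint.

With one shape per neuron, (A5) says only that each neuron fires with positive probability and that no two shapes are equal. Linear independence is not needed. For example, $w$, $2w$ and $3w$ are admissible shapes for three neurons.

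**Corollary 1.** *Under* (A1)–(A5), *the law of the recording determines $\nu$. Up to relabeling, it also determines $\mathcal W_1,\dots,\mathcal W_\nu$ and the joint law of the $\nu$ spike trains with their shapes.*

None of these results assumes stationarity, a lower bound on the signal-to-noise ratio or any independence between neurons.

*Remark.* If the law of the noise is known, for instance from a silent region, then only the independence in (A4) is needed. The characteristic function of a linear combination of values of $S$ is then determined near the origin. It is therefore determined everywhere, because $S$ is bounded, and Theorem 1 applies. This covers the Student $t$ noise considered by Li and Loh (2011).

## 3. A moment-matching estimator of $\nu$

Now suppose that neuron $j$ has a single shape $w_j$ and spike train $N_j$, and that the recording is stationary. A model $\theta$ consists of $\nu$, the shapes, the law of $N=(N_1,\dots,N_\nu)$ and the law of $\eta$.

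In this section the support of $w_j$ need not begin at $0$. Two models are called *equivalent* if they differ by relabeling the neurons and by shifting each $w_j$ and $N_j$ in opposite directions.

For an integer $M\ge1$, let $\mathcal K_M$ be the class of models with the following properties.

**(K1)** We have $\nu\le M$. Each $w_j$ is $M$-Lipschitz and supported in $[0,M]$, with $\|w_j\|_\infty\ge1/M$. Moreover, $\|w_j-w_k(\cdot-s)\|_\infty\ge1/M$ for all $j\ne k$ and $s\in\mathbb R$.

**(K2)** $N$ is stationary. Each $N_j$ has rate at least $1/M$ and gaps at least $1/M$. For every integer $\ell\ge1$, the restriction of $N$ to $(0,\ell)$ has density at most $e^{M\ell}$ with respect to $\nu$ independent unit-rate Poisson processes.

**(K3)** The noise satisfies (A4), its law is invariant under integer shifts, and $\sup_tEe^{A|\eta(t)|}\le\exp(Me^{MA})$ for all $A\ge0$.

The classes increase with $M$. For refractory neurons with bounded conditional intensities, the density bound in (K2) holds once $M$ is large. The stationary Gaussian and shot noises of Section 1 satisfy (K3) for large $M$.

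Enumerate as $Z_1,Z_2,\dots$ all products $V(t_1)\cdots V(t_k)$ with $k\ge1$ and $t_l\in\mathbb D\cap[0,\infty)$, repetitions allowed. Let $k_m$ be the degree of $Z_m$, let $\ell_m\ge1$ be an integer bounding its time-points, and put
$$
\omega_m=2^{-m}\ell_m^{-1}k_m^{-2k_m}.
$$
Given a recording on $[0,T]$, let $n$ be the largest power of two with $2n\le T$. If $m\le n$ and $\ell_m\le n$, let $\bar Z_m$ be the average of the time-translates of $Z_m$ by $0,1,\dots,n-1$. Otherwise set $\bar Z_m=0$. Only finitely many values of $V$ are used. Define
$$
\rho_n(\theta)=\sum_{m\ge1}\omega_m|\bar Z_m-E_\theta Z_m|,\qquad
\hat M=\min\Bigl\{M:\min_{\theta\in\mathcal K_M}\rho_n(\theta)\le n^{-1/4}\Bigr\}. \tag{2}
$$
Let $\hat\theta$ be a measurable minimizer of $\rho_n$ over $\mathcal K_{\hat M}$, defined arbitrarily if no $M$ qualifies. Let $\hat\nu$ be its number of neurons. Testing an increasing sequence of compact classes in this way is an idea of Dembo and Peres (1994).

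Let $\alpha(s)$ be the strong mixing coefficient between $(V(t))_{t\le0}$ and $(V(t))_{t\ge s}$.

**Theorem 3.** *Suppose that the true model $\theta_0$ belongs to some $\mathcal K_M$ and that $\sum_{s\ge1}\alpha(s)^{1/2}<\infty$. Then, almost surely, $\hat\nu=\nu$ for all large $T$. Moreover, after $\hat\theta$ is replaced by a suitable equivalent model, almost surely the estimated shapes converge uniformly to the true shapes and the estimated joint law of the spike trains converges weakly to the true law.*

The estimator has no tuning parameter that depends on $\theta_0$. By the last assertion, firing rates and binned cross-correlograms are estimated consistently, although no spike is ever detected or assigned to a neuron.

## 4. The parametric rate for spline shapes

Deconvolving Gaussian noise from a nonparametric distribution usually gives only logarithmic rates. The joint firing law is nonparametric here, so one might expect the same for the shapes. This section shows otherwise.

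Fix $h,\Delta>0$, an integer $r\ge1$ and a multiple $L$ of $h$. Let $\mathcal S$ be the space of $C^{r-1}$ functions that are supported in $[0,L]$ and are polynomials of degree at most $r$ between consecutive multiples of $h$. The case $r=1$ gives piecewise linear shapes, as used by Lewicki (1994).

Let $\mathcal K_M'$ consist of the models in $\mathcal K_M$ such that:

- each $w_j$ belongs to $\mathcal S$ and satisfies $\max_{[0,h]}|w_j|\ge1/M$;
- each $N_j$ has gaps at least $\Delta$;
- the noise is a centered Gaussian process, with arbitrary stationary covariance.

Define $\hat\theta$ by (2), with $\mathcal K'_M$ in place of $\mathcal K_M$. We impose one condition on the true firing law.

**Condition (F).** On every bounded interval, the support of the law of $N$ contains every configuration in which the gaps of each neuron exceed $\Delta$.

This holds if each neuron has positive conditional intensity outside its refractory period.

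**Theorem 4.** *Suppose that $\theta_0$ belongs to some $\mathcal K'_M$, that $\sum_{s\ge1}\alpha(s)^{1/2}<\infty$ and that Condition* (F) *holds. Then the conclusions of Theorem 3 hold and, after relabeling,*
$$
\max_{j\le\nu}\|\hat w_j-w_j\|_\infty=O_P(T^{-1/2}).
$$

Thus unknown synchrony, unknown spike times and an unknown noise covariance together cost nothing in the rate. The proof uses polynomial identities that hold for every superposition of the true shapes, whatever the lags. Correcting such identities for Gaussian noise is the device of adjusted least squares [cf. Kukush, Markovsky and Van Huffel (2004)].

## 5. Some counterexamples

Corollary 1 fails if any one of (A1)–(A4) is removed. For the first three assumptions, the examples are short. Take a refractory neuron with shape $w_1$, and let a second neuron with shape $w_2$ fire once after each of its spikes.

- If the delay $s$ is uniform on a short interval, the pair can be described as one neuron with the variable shape $w_1+w_2(\cdot-s)$. This description violates only (A1).
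- If the delay is constant, the pair is indistinguishable from one neuron with a fixed shape. The two-neuron description violates only (A3).

For (A2), a neuron that fires as an independent Poisson process can be absorbed into the noise without violating (A4).

Some restriction on the noise is plainly needed, since otherwise $S$ itself could be called noise. The next result shows that (A4) cannot be replaced by infinite divisibility together with any fixed exponential moment.

**Proposition 1.** *For every shape $w$ and every $A<\infty$, there is a neuron with shape $w$ satisfying* (A1)–(A3) *and* (A5), *and there are infinitely divisible processes $\eta$ and $\tilde\eta$, with the following properties. The process $\eta$ is independent of the neuron, $S+\eta$ has the same law as $\tilde\eta$, and*
$$
\sup_tE\bigl[e^{A|\eta(t)|}+e^{A|\tilde\eta(t)|}\bigr]<\infty .
$$

In such noise, one neuron cannot be told from none. The construction rests on the quasi-infinite divisibility of the Bernoulli law [cf. Lindner, Pan and Sato (2018)].

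## 6. Concluding remarks

The number of neurons is determined by the raw recording, and recovering it needs neither isolated spikes nor silence. Two properties of the neurons take their place. Refractoriness makes the signal bounded, which separates it from the noise. Jitter in the spike times separates the spikes from one another.

The results have limitations. The estimator (2) optimizes over infinite-dimensional classes and is not offered as a practical algorithm, and we report no numerical experiments. The constant in Theorem 4 is not explicit, and its proof relies on rare configurations of dense firing. The theory uses sampling grids of arbitrarily small mesh. Identifiability at a fixed sampling rate, and rates of convergence for nonparametric shapes, remain open.

## Appendix

For a finite-dimensional space $F$ of compactly supported distributions, let $\Lambda(F)$ be the set of left endpoints of the supports of its nonzero elements. Elements with distinct left endpoints are linearly independent, so $\Lambda(F)$ is finite.

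**Proof of Theorem 1.** Let $\kappa=S-\tilde S$, a nonrandom continuous function. Let $H$ and $\tilde H$ be the two spaces of shapes. Choose $L$ large enough for both, and let $D$ bound their dimensions.

Put $H_\lambda=H+\tilde H(\cdot-\lambda)$. Let $G_0=\{0\}$, and let $G_{m+1}$ be the additive group generated by $G_m$ and the sets $\Lambda(H_\lambda+\partial H_\lambda)$, $\lambda\in G_m$. Then $G=\bigcup_mG_m$ is a countable group, and
$$
\Lambda(H_\lambda+\partial H_\lambda)\subset G\qquad\forall\lambda\in G. \tag{3}
$$
By (A3), almost surely no two onsets of the same collection are congruent modulo $G$.

Call a spike *unpaired* if it belongs to exactly one of the two collections. All other spikes cancel, so $\kappa$ is the signed sum of the unpaired spikes.

Fix integers $a,b$ with $b-a>L$, and let $I=(a,b)$. An unpaired spike is *inner* if its onset lies in $(a,b-L)$, and *outer* if its onset lies in $(a-L,a]\cup[b-L,b)$. The remaining unpaired spikes vanish on $I$. Let $U$ and $\tilde U$ count the inner spikes of the two collections, and let $B$ count all outer spikes. We claim that almost surely
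$$
\max(U,\tilde U)\le(1+D)B. \tag{4}
$$

Group the inner spikes by their onsets modulo $G$. Each class contains either a single spike or one spike from each collection.

- A single spike with onset $x$ contributes $v(\cdot-x)$ to $\kappa$, where $v$ is a nonzero element of $H$ or $\tilde H$.
- Two spikes with onsets $x$ and $x+\lambda$, where $\lambda\in G$, contribute $v(\cdot-x)$ with $v=W-\tilde W(\cdot-\lambda)\in H_\lambda$. Here $v\ne0$ because the spikes are unpaired.

Index these contributions by $i\le u$, and the contributions of the $B$ outer spikes by $i>u$. We obtain
$$
\sum_{i=1}^{u+B}v_i(\cdot-x_i)=\kappa\quad\text{on }I,\qquad v_i\in H_i,
$$
where each $H_i$ is $H$, $\tilde H$ or some $H_\lambda$. Condition (i) of Lemma 1 below holds by the definition of inner spikes. Condition (ii) follows from (3), because $x_1,\dots,x_u$ are pairwise incongruent modulo $G$. The number $q$ in that lemma is at most $(1+D)B$.

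The onsets of the $U$ inner spikes of the first collection are $U$ of the coordinates $x_1,\dots,x_u$. There are countably many choices of $u$, of the spaces $H_i$ and of these coordinates. For each choice with $U>q$, Lemma 1 confines the $U$ onsets to a nonrandom Lebesgue-null subset of $\mathbb R^U$. By (A3), almost surely no $U$-tuple of distinct onsets of the first collection lies in any of these sets. Hence $U\le(1+D)B$. The same argument applies to $\tilde U$, whose onsets are coordinates $x_i$ shifted by elements of $G$. This proves (4), simultaneously for all integer pairs $a,b$.

By (A2), $B$ is bounded by a constant that does not depend on $a$ and $b$. Letting $a\to-\infty$ and $b\to\infty$ in (4) shows that there are only finitely many unpaired spikes. For a large enough window they are all inner, so $B=0$. Then (4) shows that there are none. ∎

**Lemma 1.** *Fix an open interval $I$, a continuous function $\kappa$ and finite-dimensional spaces $H_1,\dots,H_{u+B}$ of compactly supported continuous functions. Consider the solutions $(x_i,v_i)\in\mathbb R\times H_i$, $i\le u+B$, of*
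$$
\sum_{i=1}^{u+B}v_i(\cdot-x_i)=\kappa\quad\text{on }I
$$
*that satisfy the following two conditions:*

(i) *for $i\le u$, we have $v_i\ne0$ and every element of $H_i(\cdot-x_i)$ is supported in $I$;*

(ii) *the sets $x_i+\Lambda(H_i+\partial H_i)$, $i\le u$, are pairwise disjoint.*

*Then the resulting vectors $(x_1,\dots,x_u)$ lie in a countable union of smooth images of open subsets of $\mathbb R^q$, where $q=\sum_{i>u}(1+\dim H_i)$.*

**Proof.** Define $H_i^0=H_i$ and $H_i^{k+1}=\{v\in H_i^k:\partial v\in H_i^k\}$. If $H_i^{k+1}=H_i^k$, then $\partial$ maps this finite-dimensional space into itself. Its elements then solve a linear differential equation with constant coefficients, and they vanish because they have compact support. So the sequence decreases strictly until it reaches $\{0\}$. Every nonzero $v\in H_i$ therefore lies in $H_i^k\setminus H_i^{k+1}$ for some $k$.

Fix indices $k_1,\dots,k_u$, for which there are finitely many choices. Regard
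$$
\Phi=\sum_iv_i(\cdot-x_i)
$$
as a function of the $x_i$, of $v_i\in H_i^{k_i}$ for $i\le u$, and of $v_i\in H_i$ for $i>u$. For every test function $g\in C_c^\infty(I)$, the integral $\int g\Phi$ is a smooth function of these variables.

Consider a solution with $v_i\notin H_i^{k_i+1}$ for all $i\le u$. The partial derivatives of $\Phi$ with respect to $(x_i,v_i)$ are $-\partial v_i(\cdot-x_i)$ and a basis of $H_i^{k_i}(\cdot-x_i)$. They are linearly independent because $\partial v_i\notin H_i^{k_i}$, and they lie in $(H_i+\partial H_i)(\cdot-x_i)$.

By (ii), nonzero elements of these spaces for different $i\le u$ have different left endpoints. Hence the sum of the spaces is direct. By (i), all their elements are supported in $I$. The partial derivatives with respect to all $p=\sum_{i\le u}(1+\dim H_i^{k_i})$ variables indexed by $i\le u$ are thus linearly independent distributions on $I$.

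We can therefore choose $p$ test functions $g$ for which the equations $\int g\Phi=\int g\kappa$ have an invertible Jacobian in these $p$ variables. By the implicit function theorem, near the given solution these variables are smooth functions of the remaining $q$ variables. Countably many such neighborhoods cover all the solutions. ∎

**Proof of Theorem 2.** Suppose that two models give the same law for $V$. Fix $t_l\in\mathbb D$ and real $c_l$, and put
$$
Y=\sum_lc_lS(t_l),\qquad X=\sum_lc_l\eta(t_l).
$$
Define $\tilde Y$ and $\tilde X$ in the same way for the second model. Then
$$
Ee^{zY}\,Ee^{zX}=Ee^{z\tilde Y}\,Ee^{z\tilde X}\qquad\forall z\in\mathbb C. \tag{5}
$$
By (A4), the entire functions $Ee^{zY}$ and $Ee^{z\tilde Y}$ have the same zeros $z_k$, with the same multiplicities.

By (A1) and (A2), $Y$ and $\tilde Y$ are bounded, so both functions are of exponential type. Hadamard's factorization theorem gives
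$$
Ee^{z(Y-EY)}=\prod_k\Bigl(1-\frac z{z_k}\Bigr)e^{z/z_k}=Ee^{z(\tilde Y-E\tilde Y)}.
$$
Thus $S-ES$ and $\tilde S-E\tilde S$ have the same finite-dimensional distributions on $\mathbb D$. Both processes are continuous, so they have the same law on $C(\mathbb R)$.

Couple the two collections of spikes so that these centered processes coincide, taking the collections conditionally independent given the common process. Then $S-\tilde S=ES-E\tilde S$ is nonrandom. By Theorem 1 the collections are almost surely equal, so they have the same law. Canceling $Ee^{zY}$ in (5) near $z=0$ shows that $X$ and $\tilde X$ have the same law. ∎

**Proof of Corollary 1.** The union $\bigcup_j\mathcal W_j$ is the smallest uniformly closed set that almost surely contains all shapes. It is therefore determined by the law of the spikes. By (A1) and (A5), the sets $\mathcal W_j$ are compact, connected and disjoint, so they are the connected components of the union. The neuron that fired a spike is identified by the component containing its shape. ∎

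**Proof of Theorem 3.** Put $\rho(\theta,\theta')=\sum_m\omega_m|E_\theta Z_m-E_{\theta'}Z_m|$. Below, $C$ denotes constants that may depend on $\theta_0$.

Since $S$ is bounded and (K3) holds, the $L^p$ norms satisfy $\sup_t\|V(t)\|_p\le Cp$. By Hölder's inequality,
$$
\|Z_m\|_4\le(Ck_m)^{k_m}. \tag{6}
$$
Davydov's (1968) inequality bounds the covariance of two variables separated by a time gap $s$ by a constant times $\alpha(s)^{1/2}$ times the product of their $L^4$ norms. It gives
$$
\|\bar Z_m-E_{\theta_0}Z_m\|_2\le C(Ck_m)^{k_m}(\ell_m/n)^{1/2}\qquad\forall m\le n.
$$
When $\ell_m>n$, this bound follows directly from (6).

The quantity $(Ck)^kk^{-2k}$ is bounded in $k$, so the terms with $m>n$ contribute $O(2^{-n})$ to $\rho_n(\theta_0)$. Minkowski's inequality now yields
$$
\|\rho_n(\theta_0)\|_2\le Cn^{-1/2}. \tag{7}
$$
Hence $P\{\rho_n(\theta_0)>n^{-1/4}\}\le Cn^{-1/2}$, which is summable over powers of two. Almost surely, $\rho_n(\theta_0)\le n^{-1/4}$ for all large $n$.

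If $\rho(\theta,\theta_0)=0$ for some $\theta\in\mathcal K_M$, then the two recordings have the same moments. Their moment generating functions are finite and both recordings are invariant in law under integer shifts, so they have the same law. Shift each neuron so that the support of its shape begins at $0$. Then (K1)–(K3) imply (A1)–(A5), and Corollary 1 shows that $\theta$ is equivalent to $\theta_0$.

Let $M^*$ be the least $M$ for which $\mathcal K_M$ contains a model equivalent to $\theta_0$. By Lemma 2 below, $\rho(\cdot,\theta_0)$ is bounded away from zero on $\mathcal K_M$ for each $M<M^*$. Since $|\rho_n(\theta)-\rho(\theta,\theta_0)|\le\rho_n(\theta_0)$, almost surely for all large $n$,
$$
\hat M=M^*,\qquad\rho(\hat\theta,\theta_0)\le2\rho_n(\theta_0). \tag{8}
$$
The right-hand side tends to zero. By Lemma 2 again, every limit point of $\hat\theta$ in the compact class $\mathcal K_{M^*}$ is equivalent to $\theta_0$. All the assertions follow. ∎

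**Lemma 2.** *Say that models converge if $\nu$ is eventually constant, the shapes converge uniformly, and the laws of $N$ and of $(\eta(t))_{t\in\mathbb D}$ converge weakly. Then $\mathcal K_M$ and $\mathcal K'_M$ are compact, and $\rho$ and $\rho_n$ are continuous on them.*

**Proof.** The shapes range over a compact set by the Arzelà–Ascoli theorem. Configurations with gaps at least $1/M$ form a compact space in the vague topology, so their laws also form a compact set. Stationarity and the bounds on the rates pass to weak limits. So does the density bound, since it is equivalent to an inequality between expectations of nonnegative bounded continuous functions of the restriction to $(0,\ell)$.

By (K3), the noise laws are tight in $\mathbb R^{\mathbb D}$, and the moment bound passes to limits by Fatou's lemma. That bound also gives uniform integrability, so the moment generating functions in (A4) converge locally uniformly on $\mathbb C$. The limits equal $1$ at the origin and have no zeros by Hurwitz's theorem. The additional conditions defining $\mathcal K'_M$ are closed.

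Each $S(t)$ is a bounded continuous function of the shapes and the configuration. Hence each $E_\theta Z_m$ is continuous in $\theta$. The bound (6) holds uniformly on $\mathcal K_M$, so the series defining $\rho$ and $\rho_n$ converge uniformly. ∎

**Proof of Theorem 4.** The proof of Theorem 3 applies unchanged to the classes $\mathcal K'_M$. All shapes in these classes have support beginning at $0$, so equivalent models differ only by relabeling. We may assume $\nu\ge1$. By (7) and (8), it suffices to show that
$$
\max_j\|w_j^\theta-w_j\|_\infty\le C\rho(\theta,\theta_0) \tag{9}
$$
for all $\theta\in\mathcal K'_{M^*}$ in a neighborhood of $\theta_0$. Here $w_j^\theta$ denotes the $j$th shape of $\theta$.

*Step 1: Notation.* Fix an integer $\ell>4L+2\Delta$. Let $I=(0,\ell)$ and $\mathbb D_d=I\cap2^{-d}\mathbb Z$. For $v=(v_1,\dots,v_\nu)\in\mathcal S^\nu$, put
$$
S_v(t)=\sum_j\sum_{\tau\in N_j}v_j(t-\tau),\qquad Y_v=(S_v(t))_{t\in\mathbb D_d}.
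$$
Write $Y=Y_w$ for the vector obtained from the true shapes $w=(w_1,\dots,w_\nu)$.

Let $L_j$ be the right endpoint of the support of $w_j$. A spike of neuron $j$ is *active* if its onset lies in $(-L_j,\ell)$. Let $K$ be the largest number of active spikes compatible with gaps of at least $\Delta$, and let $\Omega$ be the event that $K$ spikes are active. By Condition (F), $P(\Omega)>0$. On $\Omega$, every neuron has an onset in $(2L,\ell-2L)$, since otherwise another spike could be inserted.

A *break* of a function is a point near which it does not agree almost everywhere with a polynomial. The breaks of a spike with onset $\tau$ lie in $\tau+h\mathbb Z$. Every active spike has a break in $I$, at its onset or at its end, and so does its derivative.

Almost surely, the onsets are pairwise incongruent modulo $h$ and no point of $\tau+h\mathbb Z$ is dyadic. The derivatives of finitely many active spikes with incongruent onsets are linearly independent on $I$, because their breaks differ. Their restrictions to $\mathbb D_d$ are therefore independent for all large $d$.

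Let $\mathcal T$ be the span of the derivatives of the active spikes, restricted to $\mathbb D_d$. Put $\Omega_d=\Omega\cap\{\dim\mathcal T=K\}$. Then $\Omega_d$ increases to $\Omega$ up to a null set.

*Step 2: Polynomial identities.* As the configuration ranges over all those with gaps at least $\Delta$, the vector $Y$ ranges over a finite union of polynomial images of polyhedra of dimension at most $K$. Let $\mathcal I_d$ be the ideal of real polynomials vanishing on this set, and let $\mathcal V$ be its real Zariski closure.

We use three standard facts [Bochnak, Coste and Roy (1998), Sections 2.8 and 3.3].

- A semialgebraic set and its Zariski closure have the same dimension.
- The singular locus of an algebraic set is an algebraic set of smaller dimension.
- Near a nonsingular point, an algebraic set is a manifold whose normal space consists of the gradients of the polynomials vanishing on the set.

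On $\Omega_d$, the map from the $K$ active onsets to $Y$ is almost surely a local polynomial immersion with tangent space $\mathcal T$. So if $P(\Omega_d)>0$, then $\dim\mathcal V=K$. The onsets have a density, so $Y$ is almost surely nonsingular on $\Omega_d$. Consequently,
$$
\{\nabla Q(Y):Q\in\mathcal I_d\}=\mathcal T^\perp\quad\text{almost surely on }\Omega_d. \tag{10}
$$

For $v\in\mathcal S^\nu$, a symmetric matrix $\Gamma$ and $Q\in\mathcal I_d$, define
$$
\Psi_Q(v,\Gamma)=E_{\theta_0}\Bigl[\nabla Q(Y)'Y_v+\tfrac12\operatorname{tr}\{\Gamma\nabla^2Q(Y)\}\Bigr].
$$
The next two steps show that, for all large $d$,
$$
\Psi_Q(v,\Gamma)=0\ \ \forall Q\in\mathcal I_d\quad\Longrightarrow\quad v=0,\ \Gamma=0. \tag{11}
$$

*Step 3: The matrix $\Gamma$ vanishes.* Take $Q=RQ_1Q_2$, where $Q_1,Q_2\in\mathcal I_d$ and $R$ is any polynomial. Then
$$
E[R(Y)\nabla Q_1(Y)'\Gamma\nabla Q_2(Y)]=0.
$$
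Since $Y$ is bounded, polynomials are dense in $L^2$ of its law. Thus $\nabla Q_1(Y)'\Gamma\nabla Q_2(Y)=0$ almost surely. The ideal $\mathcal I_d$ is finitely generated, so (10) gives $\Gamma\mathcal T^\perp\subset\mathcal T$ almost surely on $\Omega_d$. In particular, $\operatorname{rank}\Gamma\le2K$.

If $\Gamma\ne0$, its range meets each such $\mathcal T$ nontrivially. Indeed, either $\Gamma\mathcal T^\perp\neq\{0\}$, or $\Gamma$ vanishes on $\mathcal T^\perp$ and its range lies in $\mathcal T$.

Now take $2K+1$ independent copies of $N$. Their onsets are almost surely pairwise incongruent modulo $h$. By Step 1, for all large $d$ there is positive probability that every copy lies in $\Omega_d$ and that the $2K+1$ spaces $\mathcal T$ have a direct sum. A space of dimension at most $2K$ cannot meet all of them nontrivially. Hence $\Gamma=0$.

*Step 4: The vector $v$ vanishes.* The spaces
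$$
\mathcal N_d=\{v\in\mathcal S^\nu:\Psi_Q(v,0)=0\ \ \forall Q\in\mathcal I_d\}
$$
are finite-dimensional and decrease with $d$. It suffices to prove that their intersection is $\{0\}$.

Let $v$ belong to every $\mathcal N_d$. Replacing $Q$ by $RQ$ gives $\nabla Q(Y)'E[Y_v\mid Y]=0$ almost surely. By (10),
$$
E[Y_v\mid Y]\in\mathcal T\quad\text{almost surely on }\Omega_d. \tag{12}
$$

The restriction of $S$ to $I$ almost surely determines every spike with onset in $(L,\ell-L)$. To see this, group the breaks of $S$ in $I$ modulo $h$. Such spikes correspond exactly to the classes whose first break lies in $(L,\ell-L)$. That break is the onset, and the jumps of the $r$th derivative of $S$ along the class determine the shape.

It follows that $S_v(t)$ is a function of $S|_I$ for every $t\in J=(2L,\ell-L)$. Project (12) onto finitely many dyadic points of $J$ and let $d\to\infty$. By martingale convergence, almost surely on $\Omega$, the function $S_v$ agrees at these points with a linear combination of the derivatives of the active spikes.

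As the set of points grows, the admissible coefficient vectors form a decreasing sequence of nonempty affine subspaces of $\mathbb R^K$. So one combination agrees with $S_v$ at all dyadic points of $J$, and hence almost everywhere on $J$.

Choose a spike of neuron $j$ with onset $\tau\in(2L,\ell-2L)$, and let $c$ be its coefficient. No other spike contributes a break in $\tau+h\mathbb Z$. Therefore $v_j-c\,\partial w_j$ has no breaks, and it vanishes because it has compact support.

Near $0$, the function $w_j$ is a nonzero multiple of $\max(t,0)^r$. Thus $\partial w_j$ is not $C^{r-1}$, whereas $v_j$ is. This forces $c=0$ and $v_j=0$, and proves (11).

*Step 5: Conclusion.* Fix $d$ for which (11) holds, and let $\Sigma_\theta$ be the covariance matrix of the noise on $\mathbb D_d$. Suppose that (9) fails. Then there are models $\theta_k\to\theta_0$ such that
$$
\varepsilon_k=\max_j\|w_j^{\theta_k}-w_j\|_\infty+\|\Sigma_{\theta_k}-\Sigma_{\theta_0}\|>0,\qquad
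\rho(\theta_k,\theta_0)/\varepsilon_k\to0.
$$
We have $\varepsilon_k\to0$. Along a subsequence, $(w^{\theta_k}-w,\Sigma_{\theta_k}-\Sigma_{\theta_0})/\varepsilon_k$ converges to some $(v,\Gamma)\ne0$.

For a symmetric matrix $\Sigma$, let $\mathcal G_\Sigma=\exp\{\frac12\operatorname{tr}(\Sigma\nabla^2)\}$, acting on polynomials. Given $Q\in\mathcal I_d$, put $Q^*=\mathcal G_{-\Sigma_{\theta_0}}Q$. Let $V_d$ be the recording restricted to $\mathbb D_d$. Averaging over the Gaussian noise gives
$$
E_{\theta_k}Q^*(V_d)=E_{\theta_k}\bigl[(\mathcal G_{\Sigma_{\theta_k}-\Sigma_{\theta_0}}Q)(Y+Y_{w^{\theta_k}-w})\bigr].
$$

Every model in the class has gaps at least $\Delta$, so $Q(Y)=0$ under each of them. In particular, $E_{\theta_0}Q^*(V_d)=0$. A Taylor expansion and the weak convergence of the firing laws now yield
$$
\varepsilon_k^{-1}\{E_{\theta_k}Q^*(V_d)-E_{\theta_0}Q^*(V_d)\}\longrightarrow\Psi_Q(v,\Gamma).
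$$
The expression in braces is a fixed finite linear combination of differences of moments. It is therefore $O(\rho(\theta_k,\theta_0))=o(\varepsilon_k)$. Hence $\Psi_Q(v,\Gamma)=0$ for every $Q\in\mathcal I_d$, which contradicts (11). ∎

**Proof of Proposition 1.** Choose $q>0$ with $qe^{A\|w\|_\infty}<1$. Independently for each $b\in\mathbb Z$, let the neuron fire once with probability $q/(1+q)$, at a uniform time in the block $[2b,2b+1]$. Assumptions (A1)–(A3) and (A5) hold with $\Delta=1$.

A *$k$-cluster* in a block is the sum of $k$ copies of $w$ at independent uniform times in that block. Independently for every block and every $k\ge1$, take a Poisson number of $k$-clusters with mean $q^k/k$. Let $\eta$ be the sum of the clusters with $k$ even, and let $\tilde\eta$ be the sum of those with $k$ odd. Both processes are infinitely divisible. Only a bounded number of blocks affect any given time, and $\sum_kq^ke^{Ak\|w\|_\infty}/k<\infty$. This gives the moment bound.

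Fix a finite linear combination of time-points. Let $\psi$ be the characteristic function of the contribution of one uniform spike in a given block. The contribution of the neuron in that block has characteristic function
$$
\frac{1+q\psi}{1+q}=\exp\Bigl\{\sum_{k\text{ odd}}\frac{q^k}k(\psi^k-1)-\sum_{k\text{ even}}\frac{q^k}k(\psi^k-1)\Bigr\}.
$$
Multiplying over the finitely many relevant blocks shows that $S+\eta$ and $\tilde\eta$ have the same finite-dimensional distributions. ∎
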